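# Confounder Selection in Causal Inference Without Outcome or Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates in an observational study are often classified as treatment predictors, confounders and outcome predictors. We determine how accurately the average treatment effect can be estimated when such a classification exists but is unknown, and nothing else is modelled. There are $p$ discrete covariates, of which at most $s$ are confounders. The propensity score satisfies overlap, but neither it nor the outcome regression need be consistently estimable. For fixed $s$ we prove that the minimax error is of order $n^{-1/2}+(\log p)/n$, whereas the direct bound for a search over adjustment sets is $\{(\log p)/n\}^{1/2}$. A uniformly asymptotically normal estimator exists if and only if $\log p=o(\sqrt n)$, and it attains the minimax variance of a randomized trial with the same overlap. The result is information-theoretic: our estimator is defined by a minimax problem and is not computationally practical.

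## 1. Introduction

An analyst who adjusts for confounding usually models either the response or the allocation of treatment. With many covariates, both mechanisms may be too complicated to learn. If nothing more is known, the treatment effect cannot be estimated uniformly well, even when every confounder has been measured (Robins and Ritov, 1997).

Ertefaie, Asgharian and Stephens (2013) start from the premise that each covariate is a treatment predictor, a confounder or an outcome predictor. They stress the danger of *weak confounders*, which selection based on only one mechanism tends to miss, and they select covariates using both mechanisms together. Their theory is parametric, pointwise and for a fixed number of covariates. Their premise, however, involves no model. Does it suffice for root-$n$ inference when the confounders are few?

Existing root-$n$ results require more. Belloni et al. (2014), Farrell (2015) and Chernozhukov et al. (2018) need both mechanisms to be estimable. Athey et al. (2018), Wang and Shah (2024) and Gu et al. (2026) need a sparse or otherwise learnable model for one of them. Celentano and Wainwright (2023) study inconsistent nuisance estimates under parametric models with Gaussian covariates. In the nonparametric setting, de Luna et al. (2011) characterize reduced adjustment sets, and Zeng et al. (2024) give risk bounds for a known discrete adjustment set. The closest work known to us is Choo et al. (2024), who bound the error of searching for a small discrete adjustment set and then adjusting for it.

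The objective of this paper is to answer the question above. We show that the classification and overlap suffice, and that the cost of not knowing the classification is of second order. Effects may be heterogeneous, and both mechanisms may involve interactions of every order among arbitrarily dependent covariates. We also show that selecting a small adjustment set cannot achieve this accuracy.

The proof borrows several tools: online one-step estimation (Luedtke and van der Laan, 2016), the chain rule for Bayesian prediction (Yang and Barron, 1999), energy increments (Frieze and Kannan, 1999), and decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012). As in Bubeck et al. (2015), we pass from arbitrary priors to a worst-case bound by duality. The main new step, Lemma 6, shows that under *every* prior the predictive distribution inherits the valid adjustment sets of the true distribution, up to a second-order error.

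## 2. Preliminaries & Notation

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,D,Y)$. Here $X\in\{1,\dots,q\}^p$, the treatment $D$ is binary, and $Y=Y(D)$ with potential responses $Y(0),Y(1)\in[0,1]$. Let $P$ be the law of $(X,D,Y(0),Y(1))$, and write $Pf$ for the expectation of $f$. The target is $\theta=P\{Y(1)-Y(0)\}$.

A *classification* is a partition of $\{1,\dots,p\}$ into

- (I) *treatment predictors* $L$,
- (II) *confounders* $S$,
- (III) *outcome predictors* $R$.

We call $(D,X_L)$ the treatment block and $(Y(0),Y(1),X_R)$ the outcome block. The classification is exact if
$$(D,X_L)\ \perp\ (Y(0),Y(1),X_R)\ \mid\ X_S. \tag{1}$$
Let $P^\otimes$ be the law that keeps the distribution of $X_S$, and of each block given $X_S$, but makes the blocks conditionally independent. The model $\mathcal P$ consists of all laws satisfying two conditions.

- **C1.** Some classification has $|S|\le s$ and $\mathrm{TV}(P,P^\otimes)\le\zeta$.
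- **C2.** $\eta\le P(D=1\mid X)\le1-\eta$.

The main case is $\zeta=0$. Positive $\zeta$ allows any number of further confounders whose total effect is small. Throughout, $n,p,q\ge2$, $s\ge1$, and $\eta\in(0,1/2)$ is fixed. The letter $C$ denotes constants depending only on $\eta$.

We may take $Y$ to be binary. Indeed, replacing $Y(d)$ by $1\{\xi\le Y(d)\}$, with $\xi$ an independent uniform variable, preserves C1, C2 and $\theta$.

**Remark 1:** The diagram in Figure 1 of Ertefaie et al. (2013) implies (1). More generally, $S$ may be any vertex cut between $D$ and the potential responses in an undirected graph for which $P$ is globally Markov. The case $L=\emptyset$ is a sparse nonparametric propensity score, and $R=\emptyset$ is a sparse nonparametric response. When $L$ and $R$ are both large, each mechanism is an arbitrary function of many variables.

### 2.1 Adjustment for a set of covariates

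Let $Q$ be a law of $Z$ satisfying C2, and let $T\subset\{1,\dots,p\}$. Put $\pi=Q(D=1\mid X_T)$ and $\mu_d=Q(Y=1\mid D=d,X_T)$, with the value $1/2$ on null strata. The adjusted effect and the doubly robust score (Robins et al., 1994) are
$$\theta_T(Q)=Q(\mu_1-\mu_0),\qquad 
\psi_T^Q=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi}.$$

**Remark 2:** Under (1), $\theta_T(P)=\theta$ whenever $T\supset S$. One can therefore choose the set of size at most $s$ whose stratified estimate changes least when up to $s$ covariates are added. By the triangle inequality, the error is at most three times the largest estimation error over sets of size at most $2s$. For fixed $s$ and $q$, this bound has order $\{(\log p)/n\}^{1/2}$.

Section 3 gives the construction and the main theorems. Section 4 shows what cannot be relaxed, and Section 5 concludes. Proofs are in the Appendices.

## 3. Selection and Treatment Effect Estimation

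We first construct an estimator for a given prior, and then remove the prior.

### 3.1 Construction of the predictive law

Let $\Pi$ be a finitely supported prior on $\mathcal P$, with a classification satisfying C1 attached to each law. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Write $Q_t$ for the law of $Z_{t+1}$ given $\mathcal F_t$, and $\nu_t$ for the posterior law of $S$. In general $Q_t$ stays far from the true law.

### 3.2 Guarding against weak confounders

Following Ertefaie et al. (2013), we judge covariates by their joint relevance to treatment and response. Let $\mathbf u_T^Q\in\mathbb R^4$ be the vector of conditional probabilities of $(D,Y)$ given $X_T$, and define
$$\Phi_T(Q)=Q\|\mathbf u_T^Q\|^2\in[0,1].$$

Fix a threshold $\lambda>0$, and divide the times $t=0,\dots,n-1$ into consecutive periods of length $\ell$ (the last may be shorter). Starting from the empty set, update a working set $J$ at each time $t$ as follows.

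1. If a period begins at $t$, add to $J$ the set drawn in the preceding period, if there is one. Then draw a new set from $\nu_t$, using a fresh random seed. Let $S_t'$ denote the draw of the current period.
2. While some $T$ with $|T|\le2s$ satisfies $\Phi_{J\cup T}(Q_t)-\Phi_J(Q_t)>\lambda$, add the first such $T$ to $J$. Call the result $J_t$.

Step 2 limits the effect of omitted covariates, and the posterior draw removes most of the remaining bias. Note that $J_t$ does not depend on the current draw $S_t'$.

### 3.3 Main Theorems

Put $k=q^s$, $h=s\log p+\log n$, and
$$V=\frac1{4\eta(1-\eta)},\qquad 
r_n=\Big(\frac{s^3h}{n^3}\Big)^{1/5}+\frac{h+k\log^2n}{n}+\zeta .$$
The quantities $p,q,s,\zeta$ may depend on $n$.

**Theorem 1.** *There is a randomized estimator $\hat\theta$, depending only on the data and on $(n,p,q,s,\eta,\zeta)$, with the following properties.*

*(a)* $\displaystyle \sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|\le\sqrt{V/n}+Cr_n .$

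*(b) If $\sqrt n\,r_n\to0$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V)$ under every sequence $P_n\in\mathcal P$.*

Under the condition in (b), the interval $\hat\theta\pm z_{1-\alpha/2}\sqrt{V/n}$ has asymptotic coverage $1-\alpha$ uniformly over $\mathcal P$. No faithfulness or minimal signal condition is needed.

**Theorem 2.** *Let $s$ and $q$ be fixed and $\zeta=0$.*

*(a) With constants depending only on $s,q,\eta$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|\ \asymp\ \min\Big\{1,\ \frac1{\sqrt n}+\frac{\log p}{n}\Big\}.$$

*(b) There exist an estimator and a finite $v$ such that $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,v)$ under every sequence in $\mathcal P$ if and only if $\log p=o(\sqrt n)$. In that case the smallest possible $v$ is $V$.*

The constant $V$ is the worst-case asymptotic variance of the difference in means in a trial that treats each subject with probability $\eta$.

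**Remark 3:** Theorem 1 permits nearly $\sqrt n$ confounder strata. This is necessary up to logarithms even for known $S$, since Zeng et al. (2024) give a lower bound of order $k/(n\log n)$ for the root mean squared error.

### 3.4 Choosing the Tuning Parameters

If $h>n$ or $k>n$, Theorem 1(a) holds with $\hat\theta=0$. Otherwise we take
$$\lambda=\Big(\frac{s^2}{n^2h}\Big)^{1/5}\in[1/n,1],\qquad \ell=\lceil n\lambda\rceil. \tag{2}$$
This balances the bias from omitted covariates against the cost of not knowing the types of the included ones.

### 3.5 Estimation

Let $\psi_t=\psi^{Q_t}_{J_t\cup S_t'}$, and let $\epsilon_0,\dots,\epsilon_{n-1}$ be independent random signs. Define
$$\hat\theta_\Pi=\frac1n\sum_{t=0}^{n-1}\Big[\psi_t(Z_{t+1})+\epsilon_t\{V-\mathrm{Var}_{Q_t}(\psi_t)\}^{1/2}\Big]. \tag{3}$$
The square root is real by Lemma 4(a). The signs serve only to make the limiting variance constant. On samples that are impossible under $\Pi$, set $\hat\theta_\Pi=0$.

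We bound the Bayes risk of (3) uniformly in $\Pi$. The minimax theorem then supplies one estimator that obeys the same bounds at every $P$.

## 4. What Cannot Be Relaxed

**Theorem 3.** *Let $q=2$, $s=1$ and $\zeta=0$.*

*(a) Replace C1 by the requirement that $D\perp(Y(0),Y(1))$ given $X$, and also given $X_S$ for some $|S|\le1$. If $n^22^{-p}\to0$, the minimax error is bounded away from zero.*

*(b) Fix $m\ge2$, and replace C2 by overlap given each $X_T$ with $|T|\le m$. The minimax error is at least $c\min[1,\{(\log p)/n\}^{1/2}]$, where $c>0$ depends on $m$ and $\eta$.*

*(c) Keep C1 and C2, and let $p\ge256$ and $1\le m\le\sqrt p$. Every rule that selects a set $\hat T$ of at most $m$ covariates satisfies*
$$\sup_{P\in\mathcal P}\mathbb E_P|\theta_{\hat T}(P)-\theta|\ \ge\ \frac1C\Big\{\frac{\min(\log p,\,n)}{nm}\Big\}^{1/2}.$$

By (a), the existence of a small valid adjustment set cannot replace the classification. By (b), overlap given a few covariates at a time does not make the cost of the search second order.

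Part (c) concerns two-step procedures. Stratifying on $\hat T$ with at most $n$ strata restricts $m$ to $O(\log n)$. The bias is then of larger order than $n^{-1/2}$ whenever $\log p/\log n\to\infty$. In the example that proves (c), every covariate but one is of Type I, and these covariates protect against a weak confounder that cannot be located.

## 5. Discussion

A classification with few confounders, together with overlap, is enough for uniform root-$n$ inference among $\exp\{o(\sqrt n)\}$ covariates. One need not recover the classification or learn either mechanism.

The variance $V$ is optimal in the minimax sense; we do not claim efficiency at each individual law. The dependence of $r_n$ on a growing $s$ may be improvable. The main open question is whether, for fixed $s$, a polynomial-time estimator attains the rate in Theorem 2.

## Appendix A. Lemmas

**Lemma 4.** *Let $Q'\ll Q$ both satisfy C2, and let $T\subset T'$. Put $\kappa=\mathrm{KL}(Q'\|Q)$ and $g=\Phi_{T'}(Q)-\Phi_T(Q)$. Then $g\ge0$, and:*

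*(a) $|\psi_T^Q|\le C$, $\ Q\psi_T^Q=\theta_T(Q)$ and $\mathrm{Var}_Q(\psi_T^Q)\le V$.*

*(b) $Q(\psi^Q_{T'}-\psi^Q_T)^2\le Cg$ and $|\theta_{T'}(Q)-\theta_T(Q)|\le Cg$.*

*(c) $|Q'\psi_T^Q-\theta_T(Q')|\le C\kappa$.*

*(d) $|(Q'-Q)f|\le2(\kappa\,Qf^2)^{1/2}+\kappa\|f\|_\infty$ for every $f$.*

*Proof.* In (a), only the variance needs an argument. With $x_d=\mu_d-1/2$, the conditional second moment of the score is
$$\frac1{4\pi(1-\pi)}-\frac{x_1^2}{\pi}-\frac{x_0^2}{1-\pi}+(x_1-x_0)^2.$$
This is at most $V$ by the Cauchy–Schwarz inequality.

Under overlap, $(\pi,\mu_0,\mu_1)$ and the score are Lipschitz functions of $\mathbf u$. Also $g=Q\|\mathbf u^Q_{T'}-\mathbf u^Q_T\|^2$. This gives the first bound in (b). If $\pi',\mu_d'$ belong to $(Q',T')$, direct calculation gives
$$Q'\psi_T^Q-\theta_{T'}(Q')=Q'\Big[(\pi'-\pi)\Big\{\frac{\mu_1'-\mu_1}{\pi}+\frac{\mu_0'-\mu_0}{1-\pi}\Big\}\Big].$$
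Its absolute value is at most $CQ'\|\mathbf u^{Q'}_{T'}-\mathbf u_T^Q\|^2$. Taking $Q'=Q$ completes (b). Taking $T'=T$ and applying Pinsker's inequality within strata gives (c).

For (d), write the difference of mass functions as
$$Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2,$$
and use Cauchy–Schwarz with $\sum(\sqrt{Q'}-\sqrt Q)^2\le\kappa$. ∎

From now on, $\mathbb E$ averages over the prior, the data and all randomization. Sums over $t$ run from $0$ to $n-1$. All predictive laws below are mixtures of members of $\mathcal P$, so they satisfy C2.

**Lemma 5.** *The sequences $J_t$ and $J_t\cup S_t'$ of Section 3.2 are increasing. Under (2), $\mathbb E|J_{n-1}\cup S'_{n-1}|\le4s/\lambda$.*

*Proof.* Monotonicity holds by construction. The map $Q\mapsto\Phi_T(Q)$ is convex, being a sum of terms $Q(x_T,d,y)^2/Q(x_T)$. Given the seeds, $Q_t$ is a martingale and $J_t$ is $\mathcal F_t$-measurable. Hence $\mathbb E\Phi_{J_t}(Q_{t+1})\ge\mathbb E\Phi_{J_t}(Q_t)$.

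Enlarging $J$ never decreases $\Phi$, and each addition in Step 2 increases it by more than $\lambda$. The expected number of such additions is therefore at most $1/\lambda$. Each brings at most $2s$ covariates. There are at most $2/\lambda$ draws, each of size at most $s$. ∎

For the minimax argument, we let the prior attach to $P$ a label $\iota\in\{0,\dots,n\}$. Conditioning on $P$ will always include its label and classification. Define
$$M=(S,\lfloor n\theta\rfloor,\iota).$$
Its entropy satisfies $H(M)\le Ch$. Let $Q_t^M$ be the law of $Z_{t+1}$ given $\mathcal F_t$ and $M$.

**Lemma 6.** *Let $J_0\subset\dots\subset J_{n-1}$ be any sets such that $J_t$ is $\mathcal F_t$-measurable. Then*
$$\sum_t\mathbb E\big|\theta_{J_t\cup S}(Q_t^M)-\theta\big|\le C\big(\mathbb E|J_{n-1}|+k\log^2n+n\zeta\big).$$

*Proof.* Put $J_n=J_{n-1}$ and
$$T_t=J_t\cup S,\qquad L_t=(J_t\cap L)\cup S,\qquad R_t=(J_t\cap R)\cup S.$$
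For each of the at most $k$ values $c$ of $X_S$, let
$$1_c=1\{X_S=c\},\qquad \omega(c)=P1_c,\qquad \tilde\omega(c)=\frac{\lfloor n\omega(c)\rfloor+1}{n}.$$
Inside expectations, $\tilde\omega$ means $\tilde\omega(X_S)$.

*Step 1: revealing the types of the selected covariates.* Let $A_t$ consist of all the numbers $\tilde\omega(c)$ and $\lfloor nP\{Y(d)1_c\}\rfloor$, together with the set $J_t\cap L$. The $\sigma$-fields $\mathcal G_t=\sigma(\mathcal F_t,M,A_t)$ increase, and $\mathcal G_t\subset\sigma(\mathcal F_t,P)$. Let $Q_t^A$ be the law of $Z_{t+1}$ given $\mathcal G_t$. Then
$$\mathbb E\,\mathrm{KL}(Q_t^A\|Q_t^M)=H(A_t\mid\mathcal F_t,M)-H(A_t\mid\mathcal F_{t+1},M).$$
Each newly selected covariate adds at most one bit, so
$$H(A_{t+1}\mid\mathcal F_{t+1},M)\le H(A_t\mid\mathcal F_{t+1},M)+\mathbb E|J_{t+1}\setminus J_t|\log2.$$
Telescoping gives
$$\sum_t\mathbb E\,\mathrm{KL}(Q_t^A\|Q_t^M)\le3k\log(n+1)+\mathbb E|J_{n-1}|\log2. \tag{4}$$

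Apply Lemma 4(c) with $(Q',Q,T)=(Q_t^A,Q_t^M,T_t)$, and average given $(\mathcal F_t,M)$. The conditional mean of $Q_t^A$ is $Q_t^M$, and $M$ determines $\theta$ to within $1/n$. Therefore
$$\mathbb E|\theta_{T_t}(Q_t^M)-\theta|\le\mathbb E|\theta_{T_t}(Q_t^A)-\mathbb E(\theta\mid\mathcal G_t)|+C\,\mathbb E\,\mathrm{KL}(Q_t^A\|Q_t^M)+2/n. \tag{5}$$
It remains to bound the first term on the right. We handle the treated arm. The control arm follows on replacing $D$ by $1-D$ and $Y(1)$ by $Y(0)$.

*Step 2: decomposing the bias.* Let $(X,D,Y(0),Y(1))$ be a further draw from $P$, independent of the sample given $P$, and write $U=Y(1)$. Define
$$\pi_t=\mathbb E(D\mid\mathcal G_t,X_{T_t}),\qquad \mu_t=\mathbb E(DU\mid\mathcal G_t,X_{T_t})/\pi_t,$$
$$\bar\pi_t=\mathbb E(D\mid\mathcal G_t,X_{L_t}),\qquad \bar\mu_t=\mathbb E(U\mid\mathcal G_t,X_{R_t}).$$
We regard these as $\mathcal G_t$-measurable functions of $X$, equal to $1/2$ on null strata. Put $w_t=D/\bar\pi_t-1$ and $v_t=U-\bar\mu_t$. The treated arm contributes the bias
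$$\mathbb E(\mu_t-U\mid\mathcal G_t)=\mathbb E(w_tv_t\mid\mathcal G_t)-\mathbb E\Big\{\frac{(\pi_t-\bar\pi_t)(\mu_t-\bar\mu_t)}{\bar\pi_t}\,\Big|\,\mathcal G_t\Big\}. \tag{6}$$

The sequences $\bar\pi_t$ and $\bar\mu_t$ are $[0,1]$-valued martingales for $\sigma(\mathcal G_t,X_{L_t})$ and $\sigma(\mathcal G_t,X_{R_t})$, respectively. The weight $1/\tilde\omega$ is measurable at time zero in both filtrations, and its mean is at most $k$. By orthogonality of increments,
$$a_t:=\mathbb E\,\frac{(\bar\pi_{t+1}-\bar\pi_t)^2+(\bar\mu_{t+1}-\bar\mu_t)^2}{\tilde\omega}\quad\text{satisfies}\quad\sum_ta_t\le2k. \tag{7}$$

*Step 3: exchanging blocks between subjects.* Let $I$ be the indicator that subject $t+1$ and the further draw have the same value of $X_S$. When $I=1$, form a hybrid subject by taking one block from each of them. Let $f$ be a bounded function determined by $(P,\mathcal F_t)$, and let $f^*$ be its value at the hybrid. Whichever subject supplies the treatment block,
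$$\mathbb E(If^*/\tilde\omega\mid P,\mathcal F_t)=\sum_c\frac{\omega(c)^2}{\tilde\omega(c)}P^\otimes(f\mid X_S=c)=Pf+O(\gamma\|f\|_\infty), \tag{8}$$
where $\gamma=k/n+\zeta$. This uses C1 and $\sum_c\omega(c)\{1-\omega(c)/\tilde\omega(c)\}\le k/n$.

First take $b=\pi_t-\bar\pi_t$, and let subject $t+1$ supply the outcome block. The function $b$ involves only coordinates in $T_t$, whose types are known given $\mathcal G_t$. Thus $Ib^*$ is measurable with respect to $\sigma(\mathcal G_{t+1},X_{L_{t+1}})$. Using (8) twice,
$$\begin{aligned}
\mathbb Eb^2=\mathbb E\{(D-\bar\pi_t)b\}
&\le\mathbb E\{(D-\bar\pi_t)Ib^*/\tilde\omega\}+C\gamma\\
&=\mathbb E\{(\bar\pi_{t+1}-\bar\pi_t)Ib^*/\tilde\omega\}+C\gamma\\
&\le\tfrac12a_t+\tfrac12\mathbb E\{I(b^*)^2/\tilde\omega\}+C\gamma\\
&\le\tfrac12a_t+\tfrac12\mathbb Eb^2+C\gamma .
\end{aligned}$$

Next take $b=D(\mu_t-\bar\mu_t)$, and let subject $t+1$ supply the treatment block. Now $Ib^*$ is measurable with respect to $\sigma(\mathcal G_{t+1},X_{R_{t+1}})$, and $\mathbb Eb^2=\mathbb E\{(U-\bar\mu_t)b\}$. The same calculation gives $\mathbb Eb^2\le a_t+C\gamma$. By overlap, $\mathbb Eb^2\ge\eta\,\mathbb E(\mu_t-\bar\mu_t)^2$. Together with (7), these bounds give
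$$\sum_t\mathbb E\{(\pi_t-\bar\pi_t)^2+(\mu_t-\bar\mu_t)^2\}\le C(k+n\zeta). \tag{9}$$
This controls the last term of (6).

*Step 4: reduction to stratum means.* For a function $f$, let $\langle f\rangle$ be the vector with entries $P(f1_c)/\tilde\omega(c)^{1/2}$. Apart from $X_S$, the function $w_t$ depends only on the treatment block, and $v_t$ only on the outcome block. Hence
$$P^\otimes(w_tv_t)=\sum_{c:\,\omega(c)>0}\frac{P(w_t1_c)P(v_t1_c)}{\omega(c)}.$$
Replacing $\omega(c)$ by $\tilde\omega(c)$ changes each summand by at most $C/n$. It follows that
$$\mathbb E|\mathbb E(w_tv_t\mid\mathcal G_t)|\le\mathbb E|P(w_tv_t)|\le\mathbb E\|\langle w_t\rangle\|^2+\mathbb E\|\langle v_t\rangle\|^2+C\gamma. \tag{10}$$
Since $S\subset L_t\cap R_t$, both vectors have conditional mean zero given $\mathcal G_t$. The second moment of each is therefore at most the mean squared error of any $\mathcal G_t$-measurable estimate of it. We now construct such estimates.

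*Step 5: chaining over time.* Let $f_t$ denote either $w_t$ or $\bar\mu_t$. Both are functions of observed variables. Set $f_t=0$ for $t<0$, $a_{-1}=k$, and $a_i=0$ for $i<-1$. Martingale orthogonality, boundedness and overlap give
$$\mathbb E\{(f_t-f_u)^2/\tilde\omega\}\le C\sum_{i=u}^{t-1}a_i\qquad(u<t). \tag{11}$$
Write
$$f_t=(f_t-f_{t-1})+\sum_{j\ge0:\,2^j\le t}g_{t,j},\qquad g_{t,j}=f_{t-2^j}-f_{t-2^{j+1}}.$$

Estimate $\langle f_t-f_{t-1}\rangle$ by zero. The mean squared error is at most $Ca_{t-1}$.

Estimate $\langle g_{t,j}\rangle$ by replacing $P$ in its numerators with the empirical law of $Z_{t-2^j+1},\dots,Z_t$. This estimate is $\mathcal G_t$-measurable. Given $(P,\mathcal F_{t-2^j})$, the function $g_{t,j}$ is fixed and these $2^j$ observations are independent draws from $P$. The mean squared error is thus at most $2^{-j}\mathbb E(g_{t,j}^2/\tilde\omega)$.

When we apply (11) and sum over $t$ for a fixed $j$, each $a_i$ appears at most $2^j$ times. Each level $j$ therefore contributes at most $Ck$. There are $O(\log n)$ levels. By Cauchy–Schwarz, the resulting estimates of $\langle f_t\rangle$ have total mean squared error at most $Ck\log^2n$.

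Finally, $\langle v_t\rangle=\langle U\rangle-\langle\bar\mu_t\rangle$. Since $\tilde\omega\ge1/n$, the rounded numbers in $A_t$ determine $\langle U\rangle$ with squared error at most $k/n$. Hence
$$\sum_t\big(\mathbb E\|\langle w_t\rangle\|^2+\mathbb E\|\langle v_t\rangle\|^2\big)\le Ck\log^2n.$$
Combining this with (4)–(6), (9) and (10) proves the lemma. ∎

## Appendix B. Proof of Theorem 1

**The bias.** Fix a labelled prior and let $\kappa_t=\mathrm{KL}(Q_t^M\|Q_t)$. By the chain rule,
$$\sum_t\mathbb E\kappa_t\le H(M)\le Ch. \tag{12}$$
For $|T|\le2s$, put
$$\vartheta_t(T)=\theta_{J_t\cup T}(Q_t),\qquad B_t(T)=Q_t^M\psi^{Q_t}_{J_t\cup T}-\theta .$$
We must bound $B_t(S_t')$. The stopping rule in Section 3.2 and Lemma 4(a), (b), (d) give, for all $|T|,|T'|\le2s$,
$$|\vartheta_t(T)-\vartheta_t(T')|\le C\lambda, \tag{13}$$
$$\big|B_t(T)-B_t(T')-\{\vartheta_t(T)-\vartheta_t(T')\}\big|\le C\{(\lambda\kappa_t)^{1/2}+\kappa_t\}. \tag{14}$$
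Set
$$\Gamma=s/\lambda+h+k\log^2n+n\zeta+(n\lambda h)^{1/2}.$$
By (12), the right side of (14) has expected sum at most $C\Gamma$.

Conditionally on the seeds, apply Lemma 6 to $J_t$ and to $J_t\cup S_t'$. With Lemma 5, Lemma 4(c) and (12), this gives
$$\sum_t\mathbb E\{|B_t(S)|+|B_t(S\cup S_t')|\}\le C\Gamma. \tag{15}$$
Let $\Delta_t(T,T')=|\vartheta_t(T\cup T')-\vartheta_t(T)|$. By (14) and (15),
$$\sum_t\mathbb E\Delta_t(S,S_t')\le C\Gamma. \tag{16}$$

We now exchange the true set and the drawn set. Let $t_0$ be the start of the period containing $t$. Condition on $\mathcal F_t$ and on the seeds of earlier periods. The function $\Delta_t$ is then fixed, and $(S,S_t')$ has law $\nu_t\otimes\nu_{t_0}$. By (13),
$$\mathbb E\Delta_t(S_t',S)\le\mathbb E\Delta_t(S,S_t')+C\lambda\,\mathbb E\,\mathrm{TV}(\nu_t,\nu_{t_0}). \tag{17}$$
We have $\mathbb E\,\mathrm{KL}(\nu_t\|\nu_{t_0})=H(S\mid\mathcal F_{t_0})-H(S\mid\mathcal F_t)$, and these terms sum to at most $\ell H(S)$. By the Pinsker and Cauchy–Schwarz inequalities,
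$$\sum_t\mathbb E\,\mathrm{TV}(\nu_t,\nu_{t_0})\le C(n\ell h)^{1/2}.$$
Apply (14) to $S_t'$ and $S\cup S_t'$, and use (15)–(17). This yields
$$\sum_t\mathbb E|B_t(S_t')|\le C\{\Gamma+\lambda(n\ell h)^{1/2}\}.$$

Under (2), $\ell\le2n\lambda$ and
$$n\lambda^{3/2}h^{1/2}=s/\lambda=n(s^3h/n^3)^{1/5}.$$
If $\lambda\ge n^{-1/2}$, then $(n\lambda h)^{1/2}\le s/\lambda$. Otherwise $h>\sqrt n>n\lambda$, and $(n\lambda h)^{1/2}\le h$. In both cases
$$\frac1n\sum_t\mathbb E|B_t(S_t')|\le Cr_n. \tag{18}$$

**The stochastic term.** Let $\xi_t$ be the $t$th summand of (3) minus $Q_t^M\psi_t$. Then
$$\sqrt n(\hat\theta_\Pi-\theta)=W+n^{-1/2}\sum_tB_t(S_t'),\qquad W=n^{-1/2}\sum_t\xi_t.$$
Consider the filtration generated by $M$, all seeds, $\mathcal F_t$ and $\epsilon_0,\dots,\epsilon_{t-1}$. The $\xi_t$ are bounded martingale differences for it. By Pinsker's inequality, their conditional variances are $V+O(\kappa_t^{1/2})$. Hence
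$$\mathbb E(|W|\mid M)\le\sqrt V+\frac Cn\sum_t\mathbb E(\kappa_t^{1/2}\mid M). \tag{19}$$

Let $N\sim N(0,V)$, and let $\varphi$ have its first three derivatives bounded by one. Replace the $\xi_t$, from last to first, by independent copies of $N$, and expand $\varphi$ to second order at each replacement. This gives
$$|\mathbb E\{\varphi(W)\mid M\}-\mathbb E\varphi(N)|\le\frac C{\sqrt n}+\frac Cn\sum_t\mathbb E(\kappa_t^{1/2}\mid M). \tag{20}$$
By (12), the error terms in (19) and (20) have mean at most $C(h/n)^{1/2}\le C\sqrt n\,r_n$.

**Removing the prior.** Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $\pm(1+|u|)^{-3}\cos(ux)$ and $\pm(1+|u|)^{-3}\sin(ux)$ for rational $u$. Define the payoffs
$$\Lambda(\hat\theta;P,0)=\sqrt n\,\mathbb E_P|\hat\theta-\theta|-\sqrt V,$$
$$\Lambda(\hat\theta;P,\iota)=\mathbb E_P\varphi_\iota\{\sqrt n(\hat\theta-\theta)\}-\mathbb E\varphi_\iota(N),\qquad1\le\iota\le n.$$
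The label is part of $M$. So (18)–(20) show that, for every finitely supported prior on $(P,\iota)$, the estimator $\hat\theta_\Pi$ has mean payoff at most $C\sqrt n\,r_n$.

We use the following case of the minimax theorem (Fan, 1953). Suppose a function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in its first argument. Then $\min\sup=\sup\min$.

The sample space is finite. Randomized estimators with values in $[-C,C]$ therefore form a weakly compact convex set, on which each payoff is continuous and affine. Take the finitely supported priors as the second set. We obtain one estimator with
$$\Lambda(\hat\theta;P,\iota)\le C\sqrt n\,r_n\qquad\text{for all }P\in\mathcal P,\ 0\le\iota\le n.$$

The case $\iota=0$ is part (a). If $\sqrt n\,r_n\to0$, it also makes $\sqrt n(\hat\theta-\theta)$ tight under every sequence $P_n$. The other labels show that every subsequential limit has the characteristic function of $N(0,V)$ at rational arguments, and hence everywhere. This proves (b). ∎

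## Appendix C. Proofs of Theorems 2 & 3

We code binary covariates as $\pm1$ and use Le Cam's method. If $\theta$ is constant under each of two priors, and the two laws of the sample are within total variation $1/2$, the minimax error is at least a quarter of the difference in $\theta$.

Suppose the likelihood ratios $\mathcal L_j=dP_j/dP_0$ of one observation satisfy $P_0(\mathcal L_j\mathcal L_{j'})=1$ for $j\ne j'$, and $P_0\mathcal L_j^2\le1+\beta$. Then
$$\chi^2\Big(\frac1p\sum_{j=1}^pP_j^n,\ P_0^n\Big)\le\frac{e^{n\beta}}p. \tag{21}$$
If $n\beta\le\frac12\log p$, the total variation distance is at most $\frac12p^{-1/4}$. Mixtures of this kind are standard; see Robins et al. (2009) and Cai and Guo (2017).

***Proof of Theorem 2.*** **Part (a).** The upper bound follows from Theorem 1, because $(h/n^3)^{1/5}\le n^{-1/2}+h/n$. The lower bound of order $n^{-1/2}$ already holds in a randomized trial with Bernoulli responses.

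For the other term, let all variables be independent and uniform on two points under $P_0$, so that $\theta=0$. Under $P_j$, keep $X$ uniform. Given $X$, let $D$, $Y(0)$ and $Y(1)$ be independent Bernoulli variables with respective means
$$\tfrac12+\delta X_j,\qquad\tfrac12,\qquad\tfrac12+\frac{\delta X_j}{1/2+\delta X_j}.$$
For $\delta\le\delta_0=\min(1/6,\,1/2-\eta)$, this law lies in $\mathcal P$ with $S=\{j\}$. Its effect is $\theta=-\delta^2/(1/4-\delta^2)$.

The ratio $\mathcal L_j$ equals $1+6\delta X_j$ when $D=Y=1$, and $1-2\delta X_j$ otherwise. Thus (21) holds with $\beta=12\delta^2$. Taking $\delta^2=\min\{\delta_0^2,(\log p)/(24n)\}$ proves the bound.

**Part (b).** Sufficiency is Theorem 1(b). Suppose instead that $\log p\ge24c\sqrt n$ along a subsequence, for some $c>0$, and take $\delta^2=c/\sqrt n$. The total variation distance between the mixture and $P_0^n$ tends to zero. Uniform normality would give $\sqrt n\,\hat\theta$ the limit $N(-4c,v)$ under the first and $N(0,v)$ under the second, a contradiction.

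Finally, a uniformly normal estimator is regular in the randomized Bernoulli submodel with treatment probability $\eta$. When both response means equal $1/2$, the information bound is $1/(4\eta)+1/\{4(1-\eta)\}=V$. A regular estimator cannot have a smaller limiting variance (Hájek, 1970). ∎

***Proof of Theorem 3.*** **Part (a).** We adapt the argument of Robins and Ritov (1997). Put $a=1-2\eta$. Partition the values of $(X_2,\dots,X_p)$ uniformly at random into four equal classes, indexed by $(A,B)\in\{\pm1\}^2$. Let these covariates be uniform, and let $X_1=1$ exactly when $A=B=1$. Set
$$P(D=1\mid X)=\frac{1+aA}2,\qquad Y(0)=Y(1)=\frac{1+B}2.$$
Treatment is ignorable both marginally and given $X$, and $\theta=0$.

Compare this with the law that has the same distribution of $(X_1,D,Y)$, has the other covariates independent of this triple, and has $X_1$ as its only confounder. Its effect is
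$$\frac34\Big(\frac{1-a}{3-a}-\frac{1+a}{3+a}\Big)<0.$$
Under the random partition, distinct values of $(X_2,\dots,X_p)$ receive labels $(A,B)$ sampled without replacement from $2^{p-1}$ items. The two laws of the sample are therefore within total variation $O(n^22^{-p})$, which proves (a).

For the remaining parts, let $G$ be an unobserved random sign. Given $G$, let the covariates be independent with mean $\rho G$, and let $D$ be independent of them with mean $(1+aG)/2$. Under $P_j$, let $Y(0)=Y(1)$ be Bernoulli with mean $(1+\delta X_j)/2$ given all these variables. Then (1) holds with $S=\{j\}$ and $R=\emptyset$, and $\theta=0$.

**Part (b).** Take $a=1$, so that $G=2D-1$. Choose $\rho>0$ with $\{(1+\rho)/(1-\rho)\}^m\le(1-\eta)/\eta$. This gives overlap conditional on any $m$ covariates.

Under $P_0$, let $Y(d)$ be Bernoulli with mean $\{1+\delta\rho(2d-1)\}/2$, independently of everything else. Then $\theta=\delta\rho$. With $y=2Y-1$,
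$$\mathcal L_j=1+\frac{\delta y(X_j-\rho G)}{1+\delta\rho yG}.$$
Thus (21) holds with $\beta=4\delta^2$ when $\delta\le1/2$. Take $\delta^2=\min\{1/4,(\log p)/(8n)\}$.

**Part (c).** Take $a=1-2\eta$, $\rho=1/(2\sqrt m)$, and the same $\delta$. Suppose $j\notin T$ and $|T|\le m$, and put $u=\mathbb E(G\mid X_T)$. Pinsker's inequality and conditional independence give $\mathbb Eu^2\le2I(G;X_T)\le2m\rho^2=1/2$, where $I$ denotes mutual information. By Bayes' rule,
$$\theta_T(P_j)=\frac{\delta\rho}2\,\mathbb E\Big(\frac{u+a}{1+au}-\frac{u-a}{1-au}\Big)\ge\delta\rho a\,(1-\mathbb Eu^2)\ge\frac{\delta a}{4\sqrt m}.$$

Let $j$ be uniform on $\{1,\dots,p\}$. Comparison with the law in which $Y$ is a fair coin bounds the mutual information between $j$ and the sample by $n\delta^2$. Fano's inequality for lists of size $m$ then gives
$$\Pr(j\in\hat T)\le\frac{n\delta^2+\log2}{\log(p/m)}\le\frac12.$$
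The expected absolute bias is therefore at least $\delta a/(8\sqrt m)$. ∎
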